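\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Disk}{\mathrm{Disk}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Tight Coefficients of Averaged Operators\\ via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averagedness coefficient of an operator controls the convergence guarantee of its fixed-point iteration. Huang, Ryu, and Yin (J Math Anal Appl 490:124211, 2020) determined the scaled relative graphs of compositions of two averaged operators and of Davis--Yin operators, and deduced that the known coefficients for both classes are optimal. We give shorter, self-contained proofs of both theorems for all parameter values. The first reduces to the nearest and farthest distance from a point to a ball. The second follows from one quadratic identity, which also yields an explicit operator for each point of the graph. Neither envelopes, curvature, nor winding numbers are needed.
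\end{abstract}

\section{Introduction}

Convergence of a splitting method is often proved by showing that its iteration map is averaged. Two basic results of this kind are due to Ogura and Yamada \cite{OY}, for the composition of two averaged operators (see also \cite{CY}), and to Davis and Yin \cite{DY}, for their three-operator splitting.

The \emph{scaled relative graph} (SRG) of Ryu, Hannah, and Yin \cite{RHY} is a planar set that records how an operator stretches and turns differences of points. Huang, Ryu, and Yin \cite{HRY} computed it exactly for these two classes. For compositions it is a filled Cartesian oval, and for the Davis--Yin splitting it is a disk. It follows that neither coefficient can be lowered.

This paper derives those results directly from the definitions. Section~\ref{s:prelim} fixes the notation, Section~\ref{s:comp} treats compositions, and Section~\ref{s:dys} treats the Davis--Yin splitting.

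\subsection{Contribution and prior work}

Theorems~\ref{thm:comp} and~\ref{thm:dys} and their corollaries are the results of \cite{HRY}. Our contribution is their proofs.

The proofs in \cite{HRY} first find a boundary curve and then fill it in. For compositions, they use the SRG product theorem of \cite{RHY}, the envelope of a family of circles, the structure of Cartesian ovals, an openness argument, and a winding-number argument. Tightness then comes from a curvature calculation. For the Davis--Yin splitting, they quote the upper bound from \cite{DY}, reach the boundary circle by a trigonometric construction, and reach the interior by winding numbers again. We instead fix a point of the plane and solve for operators that produce it. Interior and boundary points are then handled together, and none of these tools is required.

The oval had appeared earlier in work on products of complex disks \cite{PSS,FMR,FP}. Such products are known to be simply connected \cite{Puchala} and even star-shaped \cite{LPPW}, which rules out holes but does not locate the boundary. Lee, Yi, and Ryu \cite{LYR} later reduced contraction and averagedness bounds for the Davis--Yin splitting to bounds on a polynomial in three complex variables. We do not know of a later simplification of the proofs in \cite{HRY}.

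Several of our ingredients are borrowed. Testing membership in a product of two complex sets by intersecting one with a scaled inverse of the other is standard in interval arithmetic; see \cite[Section~3.2]{GS}. Our system \eqref{eq:system} is a Hilbert space form of this test, and \eqref{eq:apollonius} is the classical calculation behind the circle of Apollonius. Complex multiplications were used as test operators in \cite{RHY,HRY}. Identity \eqref{eq:dys} is the estimate of Davis and Yin \cite{DY} with all remainders retained, and reading worst cases off the equality conditions of an estimate is familiar from performance estimation \cite{RTBG}. What we add is the solution of \eqref{eq:system} in terms of the oval, the decomposition \eqref{eq:split}, and the construction \eqref{eq:choice}--\eqref{eq:operators}.

\section{Preliminaries}
\label{s:prelim}

Let $\hilbert$ be a real Hilbert space of dimension at least two. This assumption is implicit in \cite{HRY}, whose examples act on $\mathbb{R}^2$. It is necessary, because in dimension one the SRG of a single-valued operator is real.

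A possibly multi-valued operator $A$ is \emph{monotone} if $\ip{u-u'}{y-y'}\ge0$ whenever $u\in Ay$ and $u'\in Ay'$. Its resolvent $J_A=(I+A)^{-1}$ is then single-valued on its domain. For $\beta>0$, a single-valued operator $C$ is \emph{$\beta$-cocoercive} if $\ip{Cy-Cy'}{y-y'}\ge\beta\|Cy-Cy'\|^2$ for all $y,y'$. For $\theta\in(0,1)$, an operator $N$ is \emph{$\theta$-averaged} if $\theta^{-1}(N-(1-\theta)I)$ is nonexpansive, that is, if
\begin{equation}
\|Ny-Ny'-(1-\theta)(y-y')\|\le\theta\|y-y'\|\qquad\text{for all }y,y'.
\label{eq:averaged}
\end{equation}
These operators form the class $\cN_\theta$.

\subsection{Scaled relative graph}

Say that a pair of vectors $(e,v)$ \emph{represents} $z\in\complex$ if
\[
\|e\|=1,\qquad \|v\|=|z|,\qquad \ip{v}{e}=\re z.
\]
The SRG $\cG(N)$ of a single-valued operator $N$ consists of the numbers represented by the pairs
\[
\left(\frac{y-y'}{\|y-y'\|},\ \frac{Ny-Ny'}{\|y-y'\|}\right),
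\qquad y\ne y'\text{ in the domain of }N.
\]
This is the definition of \cite{RHY}, written with the real part in place of the angle. The SRG of a class is the union of the SRGs of its members. Put
\begin{align*}
\Disk(\theta)&=\{z\in\complex: |z-(1-\theta)|\le\theta\}\\
&=\{z\in\complex: |1-z|^2\le 2\theta\re(1-z)\}.
\end{align*}
If $(e,v)$ represents $z$, then $\|v-(1-\theta)e\|=|z-(1-\theta)|$. Thus \eqref{eq:averaged} says that
\begin{equation}
N\in\cN_\theta\quad\Longleftrightarrow\quad\cG(N)\subseteq\Disk(\theta).
\label{eq:full}
\end{equation}

\subsection{Complex multiplications}
\label{s:mult}

Regard $\complex$ as a real Hilbert space with $\ip{u}{v}=\re(u\bar v)$, and let $M_\zeta u=\zeta u$. Then $\cG(M_\zeta)=\{\zeta,\bar\zeta\}$. Since
\[
\ip{M_\zeta u}{u}=(\re\zeta)|u|^2,\qquad |M_\zeta u|=|\zeta||u|,
\]
monotonicity or cocoercivity of $M_\zeta$ need only be checked on one nonzero difference $u=y-y'$. A monotone $M_\zeta$ is maximal monotone, being continuous and everywhere defined.

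All our examples are built from such operators. To place them in $\hilbert$, identify a plane in $\hilbert$ with $\complex$ and take a direct sum with an operator on its orthogonal complement. Use the identity there for averaged operators, and zero for monotone and cocoercive operators. This preserves each class and leaves the plane invariant. In particular, $\cG(\cN_\theta)=\Disk(\theta)$.

\section{Exact SRG of the composition of averaged operators}
\label{s:comp}

Let $\cN_{\theta_1}\cN_{\theta_2}$ denote the class of operators $N_1N_2$ with $N_j\in\cN_{\theta_j}$.

\begin{theorem}[Theorem 1 of \cite{HRY}]
\label{thm:comp}
For $\theta_1,\theta_2\in(0,1)$, the set $\cG(\cN_{\theta_1}\cN_{\theta_2})$ is the closed region bounded by the outer loop of the oval with polar equation
\begin{equation}
r^2-2r\big((1-\theta_1)(1-\theta_2)\cos\varphi+\theta_1\theta_2\big)+(1-2\theta_1)(1-2\theta_2)=0.
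\label{eq:oval}
\end{equation}
\end{theorem}

As in \cite{HRY}, negative $r$ is allowed in \eqref{eq:oval}. The outer loop is the simple closed curve in the oval that has the whole oval on or inside it. The proof exhibits this loop.

\begin{corollary}[Corollary 1 of \cite{HRY}]
\label{cor:comp}
For $\theta_1,\theta_2\in(0,1)$, the least $\theta$ with $\cN_{\theta_1}\cN_{\theta_2}\subseteq\cN_\theta$ is the Ogura--Yamada coefficient
\[
\theta=\frac{\theta_1+\theta_2-2\theta_1\theta_2}{1-\theta_1\theta_2}.
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:comp}}

Write $G=\cG(\cN_{\theta_1}\cN_{\theta_2})$ and
\[
\mu_j=1-\theta_j,\qquad
\delta_j=\mu_j^2-\theta_j^2=1-2\theta_j,\qquad
\delta=\delta_1\delta_2,\qquad
\rho=-\delta_1\theta_2/\theta_1.
\]
For $z=re^{i\varphi}$ with $r\ge0$, the left side of \eqref{eq:oval} is
\[
Q(z)=|z|^2-2\mu_1\mu_2\re z-2\theta_1\theta_2|z|+\delta.
\]
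Steps 1 and 2 establish the membership test
\begin{equation}
z\in G\quad\Longleftrightarrow\quad Q(z)\le0\ \text{ or }\ |z|\le\rho,
\label{eq:test}
\end{equation}
and Step 3 rewrites it in polar coordinates.

\medskip
\textbf{Step 1.}
For a pair $(e,v)$ representing $z$, consider the following system in the unknown vector $w$:
\begin{equation}
\|w-\mu_2e\|\le\theta_2,\qquad \|v-\mu_1w\|\le\theta_1\|w\|.
\label{eq:system}
\end{equation}
If $z\in\cG(N_1N_2)$ and the pair comes from the inputs $y,y'$, then \eqref{eq:averaged} shows that $w=(N_2y-N_2y')/\|y-y'\|$ is a solution. Conversely, suppose that $w\in\complex$ is a solution for the pair $(1,z)$. Take $N_2=M_w$ and $N_1=M_{z/w}$; if $w=0$, then $z=0$ and we take $N_1=I$. We have $N_j\in\cN_{\theta_j}$ and $N_1N_2=M_z$, so $z\in G$.

It therefore suffices to show that, for any pair representing $z$, the system is solvable exactly when the right side of \eqref{eq:test} holds.

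\medskip
\textbf{Step 2.}
Let $r=|z|$. The first inequality in \eqref{eq:system} confines $w$ to a ball. The second reads
\[
f(w):=\delta_1\|w\|^2-2\mu_1\ip{v}{w}+r^2\le0,
\]
and completing the square gives
\begin{equation}
\delta_1f(w)=\|\delta_1w-\mu_1v\|^2-\theta_1^2r^2.
\label{eq:apollonius}
\end{equation}
At the center of the ball, the norm on the right equals $L=\|\delta_1\mu_2e-\mu_1v\|$. Over the ball, its minimum is $\max\{L-|\delta_1|\theta_2,0\}$ and its maximum is $L+|\delta_1|\theta_2$. Set $K=\theta_1r+\delta_1\theta_2=\theta_1(r-\rho)$. Expanding and using $\mu_j^2-\theta_j^2=\delta_j$, we find
\begin{equation}
L^2-K^2=\delta_1Q(z).
\label{eq:key}
\end{equation}
\begin{itemize}
\item If $\delta_1>0$, the system is solvable if and only if the minimum is at most $\theta_1r$, that is, $L\le K$. As $K>0$, this means $Q(z)\le0$. The alternative $r\le\rho$ cannot occur.
\item If $\delta_1<0$, it is solvable if and only if the maximum is at least $\theta_1r$, that is, $L\ge K$. This means $L^2\ge K^2$ or $K\le0$, which is to say $Q(z)\le0$ or $r\le\rho$.
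\item If $\delta_1=0$, then $f(w)=r^2-\ip{v}{w}$, and its minimum over the ball is $r^2-\mu_2\re z-\theta_2r=Q(z)$. The alternative $r\le\rho=0$ adds nothing, since $Q(0)=0$.
\end{itemize}
This proves \eqref{eq:test}. Taking $K=0$ in \eqref{eq:key} also shows that
\begin{equation}
Q\le0\text{ on the circle }|z|=\rho\qquad\text{if }\rho>0.
\label{eq:circle}
\end{equation}

\medskip
\textbf{Step 3.}
Put $m(\varphi)=\mu_1\mu_2\cos\varphi+\theta_1\theta_2$ for $\varphi\in[-\pi,\pi]$. The roots of \eqref{eq:oval} are $r_\pm=m\pm\sqrt{m^2-\delta}$. For $r\ge0$, we have $Q(re^{i\varphi})\le0$ exactly when the roots are real and $r_-\le r\le r_+$.

Suppose first that $\max\{\theta_1,\theta_2\}\ge1/2$. If $\rho>0$, then \eqref{eq:circle} gives real roots with $r_-\le\rho\le r_+$ at every angle. If $\rho\le0$, then $\delta\le0$, so the roots are real and $r_-\le0\le r_+$. Either way, \eqref{eq:test} becomes
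\[
G=\{re^{i\varphi}:0\le r\le r_+(\varphi)\},
\]
the region bounded by the loop $r=r_+(\varphi)$. (When $\delta=0$, this parametrization may rest at the origin for one arc of angles.)

Now suppose that $\theta_1,\theta_2<1/2$, so that $\rho<0<\delta<1$. Nonnegative roots exist exactly when $m\ge\sqrt\delta$. On $[0,\pi]$, the function $m$ decreases strictly from $(1+\delta)/2>\sqrt\delta$ to $\theta_1+\theta_2-1<0$, and so equals $\sqrt\delta$ at a single angle $\varphi_0$. Hence
\[
G=\{re^{i\varphi}:|\varphi|\le\varphi_0,\ r_-(\varphi)\le r\le r_+(\varphi)\}.
\]
The arcs $r=r_\pm(\varphi)$ meet only at $\varphi=\pm\varphi_0$ and form the loop bounding this region.

In both cases the loop is the outer one, because $G$ contains the whole oval. Indeed, a solution of \eqref{eq:oval} has $Q(re^{i\varphi})=0$ if $r\ge0$, and $Q(re^{i\varphi})=4\theta_1\theta_2r<0$ if $r<0$.
\qed

\subsection{Proof of Corollary~\ref{cor:comp}}

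Let $\tau=\theta_1\theta_2$. The stated $\theta$ lies in $(0,1)$ and satisfies $(1-\tau)(1-\theta)=\mu_1\mu_2$ and $\tau+(1-\tau)(1-2\theta)=\delta$. Comparing coefficients gives
\begin{equation}
Q(z)=\tau(1-|z|)^2+(1-\tau)\big(|1-z|^2-2\theta\re(1-z)\big).
\label{eq:split}
\end{equation}
Thus $\Disk(\theta)$ contains every point with $Q\le0$. If $\rho>0$, it also contains the disk $|z|\le\rho$, by \eqref{eq:circle} and convexity. Therefore $G\subseteq\Disk(\theta)$, and \eqref{eq:full} gives $\cN_{\theta_1}\cN_{\theta_2}\subseteq\cN_\theta$.

Given $0<\theta'<\theta$, choose $\alpha\in(\theta',\theta)$. For small $s>0$, take $z$ on the boundary of $\Disk(\alpha)$ with $\re(1-z)=s$. Then $|1-z|^2=2\alpha s$, so $z\notin\Disk(\theta')$. Since $0\le1-|z|\le s$, identity \eqref{eq:split} yields
\[
Q(z)\le\tau s^2-2(1-\tau)(\theta-\alpha)s,
\]
which is negative for small $s$. Hence $z\in G$, and some composition is not $\theta'$-averaged.
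\qed

\section{Exact SRG of Davis--Yin splitting}
\label{s:dys}

The method of Davis and Yin \cite{DY} seeks a zero of $A+B+C$ by iterating
\[
T=I-J_{\gamma B}+J_{\gamma A}(2J_{\gamma B}-I-\gamma CJ_{\gamma B}).
\]
Let $\cT_{\beta,\gamma}$ be the class of these operators with $A,B$ monotone and $C$ $\beta$-cocoercive. The results below hold whether or not $A$ and $B$ are required to be maximal.

\begin{theorem}[Theorem 2 of \cite{HRY}]
\label{thm:dys}
For $0<\gamma<2\beta$ and $\theta=2\beta/(4\beta-\gamma)$,
\[
\cG(\cT_{\beta,\gamma})=\cG(\cN_\theta)=\Disk(\theta).
\]
\end{theorem}

\begin{corollary}[Corollary 2 of \cite{HRY}]
For $0<\gamma<2\beta$, the least averagedness coefficient valid for all of $\cT_{\beta,\gamma}$ is $2\beta/(4\beta-\gamma)$.
\end{corollary}

The corollary follows from the theorem and \eqref{eq:full}, since $\Disk(\theta)$ fits in no smaller disk.

\subsection{Proof of Theorem~\ref{thm:dys}}

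Step 1 records an identity. Step 2 uses it to bound the SRG, and Step 3 uses it to attain each point of the bound.

\medskip
\textbf{Step 1.}
Let $\kappa=\gamma/\beta\in(0,2)$, so that $1/(2\theta)=1-\kappa/4$. Given any vectors $x,p,c,d$, define
\begin{equation}
q=p-d,\qquad b=x-p,\qquad a=2p-x-c-q=d-b-c.
\label{eq:vectors}
\end{equation}
Expanding $\ip{a}{q}=\ip{d-b-c}{p-d}$ gives
\[
\ip{a}{q}+\ip{b}{p}+\ip{c}{p}=\ip{x}{d}-\|d\|^2+\ip{c}{d}.
\]
Completing the square in $c$, we obtain
\begin{equation}
\ip{x}{d}-\frac{\|d\|^2}{2\theta}
=\ip{a}{q}+\ip{b}{p}
+\Big(\ip{c}{p}-\frac{\|c\|^2}{\kappa}\Big)
+\frac1\kappa\Big\|c-\frac\kappa2d\Big\|^2.
\label{eq:dys}
\end{equation}

\medskip
\textbf{Step 2.}
Let $T\in\cT_{\beta,\gamma}$. For $y,y'$ in its domain, take
\begin{align*}
x&=y-y', & p&=J_{\gamma B}y-J_{\gamma B}y',\\
d&=x-(Ty-Ty'), & c&=\gamma(CJ_{\gamma B}y-CJ_{\gamma B}y').
\end{align*}
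In the two evaluations of $T$, the inputs of $J_{\gamma B}$ differ by $p+b$ and its outputs by $p$. The inputs of $J_{\gamma A}$ differ by $q+a$ and its outputs by $q$. Monotonicity gives $\ip{b}{p}\ge0$ and $\ip{a}{q}\ge0$, while cocoercivity gives $\ip{c}{p}\ge\|c\|^2/\kappa$.

All four terms on the right of \eqref{eq:dys} are thus nonnegative. Hence $\|d\|^2\le2\theta\ip{x}{d}$, or $\|\theta x-d\|\le\theta\|x\|$. This is \eqref{eq:averaged} for $T$, so $\cG(T)\subseteq\Disk(\theta)$.

\medskip
\textbf{Step 3.}
Let $z\in\Disk(\theta)$. We construct $A,B,C$ on $\complex$ with $T=M_z$. For $z=1$, take $A=B=C=0$. Otherwise set
\[
x=\frac1{1-z}=\xi+i\eta,\qquad\text{so that}\qquad
\xi=\frac{\re(1-z)}{|1-z|^2}\ge\frac1{2\theta}>\frac12.
\]
Choose
\begin{equation}
d=1,\qquad c=\frac\kappa2,\qquad p=\frac12+it,
\qquad t=\frac{\eta+\sqrt{\eta^2+2\xi-1}}{2},
\label{eq:choice}
\end{equation}
and define $q,b,a$ by \eqref{eq:vectors}. These choices make the last three terms of \eqref{eq:dys} vanish:
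\[
\ip{b}{p}=\frac\xi2+\eta t-\frac14-t^2=0,\qquad
\ip{c}{p}=\frac\kappa4=\frac{|c|^2}{\kappa},\qquad
c=\frac\kappa2d.
\]
The identity therefore gives $\ip{a}{q}=\xi-1/(2\theta)\ge0$. Since $\re p=1/2$ and $\re q=-1/2$, we may define
\begin{equation}
\gamma A=M_{a/q},\qquad \gamma B=M_{b/p},\qquad \gamma C=M_{c/p}.
\label{eq:operators}
\end{equation}
Testing on the vectors $q$ and $p$, as in Section~\ref{s:mult}, shows that $A$ and $B$ are maximal monotone and that $C$ is $\beta$-cocoercive. By \eqref{eq:vectors},
\[
J_{\gamma B}x=p,\qquad \gamma Cp=c,\qquad J_{\gamma A}(2p-x-c)=q.
\]
Consequently $Tx=x-p+q=x-1=zx$. As $T$ is complex linear and $x\ne0$, we have $T=M_z$, and so $z\in\cG(\cT_{\beta,\gamma})$.
\qed

\end{document}
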